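\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MISE}{\mathrm{MISE}}

\title{How much can stochastic approximation gain in deconvolution kernel distribution estimation with Laplace errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract}: Slaoui (2016) reported that, under Laplace measurement errors, a recursive kernel estimator of a distribution function outperforms Nadaraya's estimator in small samples. We determine how large such an advantage can be when both estimators use the same kernel and are optimally tuned, with nonrandom bandwidths and nonrandom stepsizes in $[0,1]$. For every distribution with a finite mean and every kernel whose Fourier transform is nonincreasing on $[0,\infty)$, recursion divides the mean integrated squared error (MISE) by at most $2-1/n$ at sample size $n$. It cannot divide it by a fixed factor larger than $e^{4/e}/4=1.0889\ldots$ at all large $n$. The constants $2$ and $e^{4/e}/4$ are both attained in the limit with the sinc kernel. With the normal kernel, which Slaoui uses, no advantage can last: for every such distribution the gain is exactly one on a set of sample sizes of lower logarithmic density at least $1/8$. For normal distributions with noise to signal ratio at most $65\%$, it is exactly one at every sample size. The two general bounds also hold for weighted MISE if the kernel is nonnegative and the density is symmetric and unimodal.

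\section{Introduction}

Let $X_1,X_2,\ldots$ be independent with distribution function $F$ and characteristic function $\phi$. We only have access to
\[
Y_i=X_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where the errors are independent Laplace variables with known scale $\sigma>0$, independent of the $X_i$. For an even kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $h>0$, the integrated deconvoluting kernel is
\[
\mathcal K_h(x)=\frac12+\frac1\pi\int_0^\infty\frac{\sin tx}{t}\,\phi_K(ht)\,(1+\sigma^2t^2)\,dt ,
\]
where the integral is taken in the $L^2$ sense if necessary. Two standard choices are the normal kernel, $\phi_K(t)=e^{-t^2/2}$, and the sinc kernel, $\phi_K=\mathbf 1_{[-1,1]}$. The deconvolution version of the estimator of \citet{Nad64} is
\begin{equation}\label{eq:nad}
\widetilde F_n(x)=\frac1n\sum_{i=1}^n\mathcal K_h(x-Y_i).
\end{equation}
For rates of convergence of estimators of this type, see \citet{Hal08} and \citet{Dat11}. \citet{Sla16} proposed to replace it by the stochastic approximation algorithm
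\begin{equation}\label{eq:rec}
F_n(x)=(1-\gamma_n)F_{n-1}(x)+\gamma_n\mathcal K_{h_n}(x-Y_n).
\end{equation}
He works with the normal kernel, a smooth $F$, regularly varying sequences $(\gamma_n)$ and $(h_n)$, and the MISE weighted by the density $f_Y$ of the observations. Both estimators then have risk of order $n^{-4/7}$, with constants $0.3883$ for \eqref{eq:rec} and $0.357$ for \eqref{eq:nad}. His Theorem~2 asserts that, with plug-in tuning, the comparison of the expected approximate risks is reversed for small samples, and simulations are offered in support. This raises the question of how much recursion itself can gain, once smoothness, regular variation and asymptotic approximations are all dropped.

Let $M_n$ be the smallest MISE of \eqref{eq:nad} over all bandwidths, and $R_n$ the smallest MISE of \eqref{eq:rec} over all stepsizes in $[0,1]$ and all bandwidths. These parameters are nonrandom but may depend on $F$, $\sigma$ and $n$. We call $M_n/R_n$ the \emph{gain}. For the unweighted MISE, with suprema taken over distributions with a finite mean and kernels with $\phi_K$ nonincreasing on $[0,\infty)$, we prove that
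\[
\sup_{F,K}\ \sup_n\frac{M_n}{R_n}=2,\qquad\qquad
\sup_{F,K}\ \liminf_{n\to\infty}\frac{M_n}{R_n}=\frac{e^{4/e}}4 .
\]
Whether there is any gain depends on the kernel. With the sinc kernel, $R_n<M_n$ for every such $F$ and every $n\ge2$, and a single recursion attains $R_n$ at all $n$ simultaneously. With the normal kernel, every such $F$ has infinitely many $n$ with $R_n=M_n$. For the normal distributions and noise levels in Slaoui's simulations, this equality holds at all $n$.

Recursive kernel estimators go back to \citet{Wol69}. \citet{Hal94} studied the asymptotic efficiency of on-line density estimators relative to off-line ones. \citet{Mok09} optimized regularly varying stepsizes and bandwidths for densities, and \citet{Sla14} treated distribution functions without measurement error. Closest to our question is the work of \citet{Lam19}, who optimize the asymptotic ratio between the risk of a recursive or weighted scheme and that of a sample average, in a model where bias and variance are asymptotically powers of the tuning parameter. All these comparisons are asymptotic and rest on an expansion of the bias. We know of no earlier bound on the gain that holds at a fixed sample size for an arbitrary distribution and arbitrary tuning.

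Some of our tools have classical models. Exact Fourier formulas for the MISE of kernel distribution estimators are given, for error-free data, by \citet{Cha14}. Our inequality \eqref{eq:order} is an ordering property in the spirit of \citet{Kne94}. The factor $2$ recalls the one between ideal selection and ideal shrinkage of a coefficient \citep{Don94}. The iteration that yields $e^{4/e}/4$ is patterned on the proof of the $1/e$ criterion for delay differential inequalities; see \citet{Gyo91}.

Section~\ref{sec:main} contains the statements. Section~\ref{sec:app} applies them to the distributions simulated by \citet{Sla16}, and Section~\ref{sec:concl} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Assumptions and main results}\label{sec:main}

Fix a bounded measurable weight $\omega\ge0$. Write $\langle f,g\rangle=\int fg\,\omega\,dx$, $\|f\|^2=\langle f,f\rangle$ and $\MISE[\widehat F]=\E\|\widehat F-F\|^2$. The choice $\omega=f_Y$ gives the criterion $\MISE^*$ of \citet{Sla16}. We use four assumptions.

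\begin{description}
\item[(A1)] The errors have density $e^{-|x|/\sigma}/(2\sigma)$, and $\E|X_1|<\infty$.
\item[(A2)] $\phi_K$ is real, even and bounded, $\phi_K(t)=1+O(|t|)$ as $t\to0$, and $\int t^2\phi_K^2(t)\,dt<\infty$.
\item[(A3)] The stepsizes and bandwidths are nonrandom, with $\gamma_1=1$, $\gamma_k\in[0,1]$ and $h_k>0$.
\item[(A4)] One of the following holds:\\
$i)$ $\omega\equiv1$ and $\phi_K$ is nonincreasing on $[0,\infty)$;\\
$ii)$ $K$ is a probability density, and $X_1$ has a density that is unimodal and symmetric about its mode.
\end{description}

\begin{rem}
The condition $\gamma_1=1$ removes the starting value $F_0$, and it holds for the stepsize $\gamma_n=1/n$ recommended by \citet{Sla16}. The sequences in (A3) need not be monotone or regularly varying. Case $i)$ of (A4) covers both the normal and the sinc kernel and puts no condition on $F$. Case $ii)$ allows any weight.
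\end{rem}

Set
\[
b_h=\E\mathcal K_h(\cdot-Y_1)-F,\qquad B(h)=\|b_h\|^2,\qquad
v(h)=\E\big\|\mathcal K_h(\cdot-Y_1)-\E\mathcal K_h(\cdot-Y_1)\big\|^2 ,
\]
and, for real $\tau\ge1$ and integer $n\ge1$,
\[
M_\tau=\inf_{h>0}\Big\{B(h)+\frac{v(h)}\tau\Big\},\qquad\qquad R_n=\inf\MISE[F_n].
\]
The second infimum is over all $(\gamma_k,h_k)_{k\le n}$ satisfying (A3). Thus the recursion may be tuned afresh for each sample size, which only strengthens our lower bounds. Clearly $R_{n+1}\le R_n\le M_n$ and $R_1=M_1$. We begin with a limit on what one more observation can achieve.

\begin{prop}[One step]\label{prop:step}
Under (A1)--(A4), for every $n\ge1$,
\[
R_{n+1}\ge\inf_{0\le\gamma\le1,\ h>0}\big\{(1-\gamma)^2R_n+\gamma(2-\gamma)B(h)+\gamma^2v(h)\big\}.
\]
\end{prop}

\begin{theor}[Gain at one sample size]\label{th:two}
Under (A1)--(A4), $M_\tau\le\{1+(n-1)/\tau\}R_n$ for all $\tau\ge n\ge1$. In particular,
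\[
M_n\le\Big(2-\frac1n\Big)R_n .
\]
\end{theor}

A gain close to $2$ cannot be kept as observations accumulate. Put $G_*=e^{4/e}/4$.

\begin{theor}[Lasting gain]\label{th:last}
For every $G>G_*$ there is a constant $C$, depending only on $G$, with the following property. Under (A1)--(A4), every interval $[n,Cn]$ with $n\ge1$ contains an integer $k$ such that
\[
M_k\le G\,R_k .
\]
In particular, no estimator \eqref{eq:rec} satisfies $G\cdot\MISE[F_n]<M_n$ for all large $n$.
\end{theor}

The next theorem solves the tuning problem for the sinc kernel and shows that neither $2$ nor $G_*$ can be lowered.

\begin{theor}[Sinc kernel]\label{th:sinc}
Assume (A1) and (A3), and let $\omega\equiv1$ and $\phi_K=\mathbf 1_{[-1,1]}$.
\begin{enumerate}
\item Let $h_1$ minimize $B+v$. For $n\ge1$, let $h_{n+1}$ maximize $(R_n-B(h))^2/(R_n-B(h)+v(h))$ over $\{h:B(h)<R_n\}$, and let
\[
\gamma_{n+1}=\frac{R_n-B(h_{n+1})}{R_n-B(h_{n+1})+v(h_{n+1})}.
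\]
These choices exist, and they give $\MISE[F_n]=R_n$ for every $n$. Moreover $R_n<M_n$ for every $n\ge2$.
\item There is an $F$, with a bounded density having a bounded derivative, such that $\limsup M_n/R_n=2$.
\item Let $X_1$ have the gamma distribution with shape $a>0$ and scale $1$, and put $r=(2a+1)/(2a+4)$. Take $\gamma_n=(1+r)/(2n)$ for $n\ge2$, and $h_n=(\sigma^4\gamma_n/2)^{1/(2a+4)}$ for $n\ge1$. Then
\begin{equation}\label{eq:gamma}
\lim_{n\to\infty}\frac{M_n}{\MISE[F_n]}=\frac{4^r}{(1+r)^{1+r}} .
\end{equation}
For $a=(16-5e)/(4e-8)=0.838\ldots$, the stepsize is $2/(en)$ and the limit is $G_*$.
\end{enumerate}
\end{theor}

\begin{rem}
The gain arises because averaging over bandwidths tapers the sharp cut-off of $\phi_K$, so it is essential that both estimators use the same kernel. The function in \eqref{eq:gamma} also occurs in the classical comparison, but there it measures a loss: Slaoui's ratio $0.3883/0.357$ is its value at $r=3/7$.
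\end{rem}

We turn to the normal kernel. Let $\mathcal E=\{n:R_n=M_n\}$ be the set of sample sizes at which no recursion beats the best Nadaraya estimator. The noise to signal ratio is $\varrho=2\sigma^2/\mathrm{Var}(X_1)$.

\begin{theor}[Normal kernel]\label{th:normal}
Assume (A1) and (A3), and let $\omega\equiv1$ and $\phi_K(t)=e^{-t^2/2}$.
\begin{enumerate}
\item For every $F$, as $x\to\infty$,
\[
\sum_{n\in\mathcal E,\ n\le x}\frac1n\ge\frac18\log x-O(1).
\]
\item If $\int t^2|\phi(t)|^2dt<\infty$, or if $|\phi|$ is nonincreasing on $[0,\infty)$, then $\mathcal E$ contains all large $n$.
\item If $X_1$ is normal, then $\mathcal E$ contains every
\begin{equation}\label{eq:thresh}
n\ge1+\frac{\varrho/4+3\varrho^2/64}{1-\sqrt{2/3}} .
\end{equation}
For these $n$, the only estimator \eqref{eq:rec} with MISE equal to $M_n$ is Nadaraya's estimator itself. If $\varrho\le0.65$, then $\mathcal E$ contains every $n\ge1$.
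\item There is an $F$ with a bounded continuous density such that
\[
\limsup M_n/R_n\ge1+\tfrac{\sqrt3}2e^{-3/2}>1.19 .
\]
\end{enumerate}
\end{theor}

Part 4 shows that the conclusion of part 2 does not extend to every $F$.

\section{Applications}\label{sec:app}

\citet{Sla16} simulates three normal distributions, a normal mixture and an exponential distribution, with $\varrho\le0.3$.

\paragraph{Normal distributions.} Part 3 of Theorem~\ref{th:normal} applies to every $n\ge2$. With the normal kernel, any recursion satisfying (A3) that gives positive weight to two different bandwidths has a strictly larger unweighted MISE than the best Nadaraya estimator. There is therefore no small-sample range in which the comparison reverses. This does not contradict the simulations, which use data-driven bandwidths and other criteria. It shows that the advantage seen there is not one of optimally tuned MISE.

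\paragraph{Normal mixture.} The density of $\frac12\mathcal N(\frac12,1)+\frac12\mathcal N(-\frac12,1)$ is proportional to $e^{-x^2/2}\cosh(x/2)$, so it is symmetric and log-concave. Hence, with the normal kernel, Theorems~\ref{th:two} and~\ref{th:last} hold for Slaoui's weighted criterion, as they do for the normal distributions. For the unweighted MISE, part 2 of Theorem~\ref{th:normal} gives $R_n=M_n$ for all large $n$.

\paragraph{Exponential distribution.} Here $|\phi|$ is nonincreasing. For the unweighted MISE and the normal kernel we again have $R_n=M_n$ for all large $n$. With the sinc kernel and $\gamma_n=3/(4n)$, formula \eqref{eq:gamma} gives, after a change of scale, a limiting gain of $2(2/3)^{3/2}=1.0886\ldots$. This is within $0.03\%$ of the largest lasting gain allowed by Theorem~\ref{th:last}.

\section{Conclusion}\label{sec:concl}

For the unweighted MISE and kernels with a nonincreasing Fourier transform, the largest gain from recursion is $2$, and the largest lasting gain is $e^{4/e}/4$. With the normal kernel a gain can occur, but it cannot last.

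Three questions are left open. For the normal kernel we only locate $\sup_{F,n}M_n/R_n$ between $1.19$ and $2$. For the weighted MISE our bounds need a symmetric unimodal density, and we do not claim that they are sharp there. Finally, we do not treat stepsizes or bandwidths that depend on the data.

\section{Technical proofs}\label{sec:proofs}

Under (A3), $F_n=\sum_{k\le n}w_k\mathcal K_{h_k}(\cdot-Y_k)$, where the weights $w_k=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$ are nonnegative and sum to one. Every probability vector arises in this way: take $\gamma_k=w_k/(w_1+\cdots+w_k)$, with $0/0=1$. By independence,
\begin{equation}\label{eq:mise}
\MISE[F_n]=\Big\|\sum_{k=1}^nw_kb_{h_k}\Big\|^2+\sum_{k=1}^nw_k^2v(h_k).
\end{equation}
This expression does not depend on the order of the pairs $(w_k,h_k)$.

The Fourier transform of $\mathcal K_h(\cdot-Y_1)-F$ is $(i/t)\{\phi_K(ht)(1+\sigma^2t^2)e^{itY_1}-\phi(t)\}$. Put $D(t)=(1+\sigma^2t^2)^2-|\phi(t)|^2$, which is positive for $t\ne0$. When $\omega\equiv1$, Plancherel's formula gives
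\begin{align}
\langle b_h,b_{h'}\rangle&=\frac1\pi\int_0^\infty\{1-\phi_K(ht)\}\{1-\phi_K(h't)\}\frac{|\phi(t)|^2}{t^2}\,dt,\label{eq:bias}\\
v(h)&=\frac1\pi\int_0^\infty\phi_K^2(ht)\frac{D(t)}{t^2}\,dt.\label{eq:var}
\end{align}
Both are finite by (A2) and the identity $\int_0^\infty(1-|\phi|^2)t^{-2}dt=\frac\pi2\E|X_1-X_2|$. Hence $B$ and $v$ are finite for every bounded weight. For $\omega\equiv1$ these formulas also give $M_n\ge(2\pi)^{-1}\int_0^\infty\min(|\phi|^2,D/n)\,t^{-2}dt>0$.

\begin{lemma}\label{lem:order}
Under (A1), (A2) and (A4), $B$ is nondecreasing and
\begin{equation}\label{eq:order}
\langle b_h,b_{h'}\rangle\ge B(h)\qquad\text{whenever }h\le h'.
\end{equation}
\end{lemma}

\begin{proof}
In case $i)$, use \eqref{eq:bias} and $0\le1-\phi_K(ht)\le1-\phi_K(h't)$. In case $ii)$, with $f$ the density of $X_1$,
\[
b_h(x)=\int\{F(x+hz)-F(x)\}K(z)\,dz=\int_0^\infty K(z)\int_0^{hz}\{f(x+y)-f(x-y)\}\,dy\,dz .
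\]
For fixed $x$, the difference $f(x+y)-f(x-y)$ does not change sign on $y>0$. Hence $b_h(x)b_{h'}(x)\ge b_h^2(x)$, and \eqref{eq:order} follows for any weight. The Cauchy--Schwarz inequality applied to \eqref{eq:order} gives $B(h)\le B(h')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

Consider an estimator based on $n+1$ observations. Choose one observation with the smallest bandwidth $h$, and let $\gamma$ be its weight. If $\gamma=1$, the MISE is $B(h)+v(h)$. Otherwise, the remaining weights divided by $1-\gamma$ define an estimator based on $n$ observations. Its MISE is at least $R_n$, and its bias $\bar b$ satisfies $\langle\bar b,b_h\rangle\ge B(h)$ by \eqref{eq:order}. By \eqref{eq:mise}, the MISE of the full estimator is at least
\[
(1-\gamma)^2R_n+2\gamma(1-\gamma)B(h)+\gamma^2\{B(h)+v(h)\},
\]
which is the expression in the statement.\qed

\subsection{Proof of Theorem~\ref{th:two}}

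Order the bandwidths so that $h_1\ge\cdots\ge h_n$. Put $B_k=B(h_k)$ and $W_k=w_1+\cdots+w_k$, with $W_0=0$. By \eqref{eq:order}, the first term of \eqref{eq:mise} is at least $\sum_k(W_k^2-W_{k-1}^2)B_k$. By the definition of $M_\tau$, we have $v(h_k)\ge\tau(M_\tau-B_k)_+$. Therefore
\[
\MISE[F_n]\ge\int_0^{M_\tau}\sum_{k=1}^n\Big[(W_k^2-W_{k-1}^2)\mathbf 1\{B_k>y\}+\tau w_k^2\,\mathbf 1\{B_k\le y\}\Big]dy .
\]
For each $y$, the set $\{k:B_k>y\}$ has the form $\{1,\ldots,j\}$, and the integrand is $W_j^2+\tau\sum_{k>j}w_k^2$. If $j=0$, it is at least $\tau/n\ge1$. If $j=n$, it equals $1$. Otherwise it is at least
\[
W_j^2+\frac\tau{n-1}(1-W_j)^2\ge\frac\tau{\tau+n-1}.
\]
Hence $R_n\ge\tau M_\tau/(\tau+n-1)$.\qed

\subsection{Proof of Theorem~\ref{th:last}}

We show that a gain above $G_*$ on a long interval forces $R_n$ to be almost constant on part of that interval, which Theorem~\ref{th:two} forbids.

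\medskip\noindent\emph{Step 1: an elementary inequality.} For $r>0$, the maximum of $z^r(1-rz/4)$ over $z>0$ is attained at $z=4/(1+r)$, and equals $\frac14\{4/(1+r)\}^{1+r}$. Since $(4/x)^x\le e^{4/e}$ for $x>0$, this maximum is at most $G_*$. Rearranging,
\begin{equation}\label{eq:elem}
\frac4z\big(1-G_*z^{-r}\big)\le r\qquad(z>0,\ r>0).
\end{equation}

\noindent\emph{Step 2: the local rate of decay.} For $\gamma\in(0,1]$, put $\tau=(2-\gamma)/\gamma$ and $k=\lceil\tau\rceil$. Then
\[
\gamma(2-\gamma)B(h)+\gamma^2v(h)\ge\gamma(2-\gamma)M_k,\qquad
\gamma(2-\gamma)=\frac{4\tau}{(\tau+1)^2}\le\frac4{\tau+2}\le\frac4k .
\]
Since $(1-\gamma)^2=1-\gamma(2-\gamma)$, Proposition~\ref{prop:step} yields $R_n-R_{n+1}\le\sup_k(4/k)(R_n-M_k)_+$. The terms with $k\le n$ vanish, because $M_k\ge M_n\ge R_n$.

Let $n\ge8$ and $R_n>0$. Then $\delta=1-R_{n+1}/R_n\le4/n\le1/2$. Define $r_n\ge0$ by $R_{n+1}=\{n/(n+1)\}^{r_n}R_n$. From $-\log(1-\delta)\le\delta+\delta^2$ and $\log(1+1/n)\ge1/(n+1)$ we get $r_n\le n\delta+22/n$. Hence
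\begin{equation}\label{eq:rn}
r_n\le\sup_{k>n}\frac{4n}k\Big(1-\frac{M_k}{R_n}\Big)_++\frac{22}n .
\end{equation}

\noindent\emph{Step 3: iteration.} Put
\[
L=1000,\qquad d=\min\{2(G-G_*)L^{-6},\,1/L\},\qquad n_0=\lceil22/d\rceil,\qquad I=\lceil5/d\rceil .
\]
Suppose that, for some integer $m\ge n_0$, we have $M_k>GR_k$ for all integers $k\in[m,20L^Im]$. For these $k$ we have $M_k>0$, so $R_k>0$ by Theorem~\ref{th:two}. We claim that, for $i=0,\ldots,I$,
\begin{equation}\label{eq:ind}
r_n\le\rho_i:=\max\{5-id,\,5/L\}\qquad\text{for }m\le n\le20L^{I-i}m .
\end{equation}
For $i=0$ this follows from \eqref{eq:rn}. Assume it for some $i<I$, let $m\le n\le20L^{I-i-1}m$, and write $k=zn$ in \eqref{eq:rn}. If $z>L$, the corresponding term is at most $4/L$. If $1<z\le L$, then \eqref{eq:ind} gives $M_k>GR_k\ge Gz^{-\rho_i}R_n$. By \eqref{eq:elem},
\[
\frac4z\Big(1-\frac{M_k}{R_n}\Big)\le\rho_i-4(G-G_*)z^{-1-\rho_i}\le\rho_i-2d .
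\]
Thus $r_n\le\max\{\rho_i-2d,4/L\}+d\le\rho_{i+1}$, which proves the claim.

Taking $i=I$, we obtain $R_{20m}\ge20^{-5/L}R_m>0.98R_m$. Hence $M_{20m}>0.98\,G_*R_m>1.06R_m$. But Theorem~\ref{th:two} gives $M_{20m}\le1.05R_m$, a contradiction. Applying this with $m=\max(n,n_0)$ proves the theorem with $C=20L^In_0$.\qed

\subsection{Proof of Theorem~\ref{th:sinc}}

For the sinc kernel,
\[
B(h)=\frac1\pi\int_{1/h}^\infty\frac{|\phi(t)|^2}{t^2}dt,\qquad
v(h)=\frac1\pi\int_0^{1/h}\frac{D(t)}{t^2}dt,\qquad
\langle b_h,b_{h'}\rangle=B(\min(h,h')).
\]
The functions $B$ and $v$ are continuously differentiable, and $v>0$. As $h\to\infty$, $B(h)\to\infty$. As $h\to0$, $B(h)\to0$ and $v(h)\sim\sigma^4/(3\pi h^3)$. By the third identity, every recursion satisfies
\begin{equation}\label{eq:up}
\MISE[F_n]\le(1-\gamma_n)^2\,\MISE[F_{n-1}]+\gamma_n(2-\gamma_n)B(h_n)+\gamma_n^2v(h_n),
\end{equation}
with equality if $h_n\le h_k$ for all $k<n$.

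\medskip\noindent\emph{Part 1.} By the behaviour of $B$ and $v$ at $0$ and $\infty$, each $M_n$ is attained. Also $R_n\ge M_n/2>0$. For fixed $h$, the expression in Proposition~\ref{prop:step} equals $B+(1-\gamma)^2(R_n-B)+\gamma^2v$. If $B\ge R_n$, its minimum over $\gamma$ is $R_n$. If $B<R_n$, its minimum is
\[
R_n-\frac{(R_n-B)^2}{R_n-B+v},\qquad\text{attained at }\gamma=\frac{R_n-B}{R_n-B+v}.
\]
The subtracted fraction is continuous and positive on the interval $\{B<R_n\}$ and tends to $0$ at both ends, so it has a maximizer. Thus $(\gamma_{n+1},h_{n+1})$ attains the infimum in Proposition~\ref{prop:step}. Together with \eqref{eq:up}, this gives $\MISE[F_n]=R_n$ by induction.

Now let $n\ge2$, and let $h$ attain $M_n$. The first-order condition is $|\phi(1/h)|^2=D(1/h)/n$. Since $D(1/h)>0$, the point $h$ is not stationary for $B+v$, so $M_1<B(h)+v(h)$. Use the bandwidth attaining $M_1$ for the first observation, and $h_k=h$, $\gamma_k=1/k$ afterwards. By \eqref{eq:up},
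\[
n^2\{\MISE[F_n]-B(h)\}\le M_1-B(h)+(n-1)v(h)<nv(h).
\]
Hence $R_n<M_n$.

\medskip\noindent\emph{Part 2.} Let $f_0$ be an even probability density in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Put $T_j=4^{j^2}$. For a positive nonincreasing sequence $(a_j)$ with $\sum_{j\ge1}a_j\le1$, set
\begin{equation}\label{eq:lac}
f(x)=f_0(x)\Big(1+\sum_{j\ge1}a_j\cos T_jx\Big).
\end{equation}
This is a bounded continuous probability density with a finite mean. On $[0,\infty)$, its characteristic function vanishes outside $[0,1]$ and the intervals $[T_j-1,T_j+1]$. Moreover,
\[
\beta_j:=\frac1\pi\int_{T_j-1}^{T_j+1}\frac{|\phi(t)|^2}{t^2}dt\asymp\frac{a_j^2}{T_j^2},\qquad\text{so}\qquad\sum_{i>j}\beta_i=o(\beta_j).
\]

Take $a_j=T_j^{-2}$, so that $f'$ exists and is bounded, and let $n_j=\lceil v(1/T_j)/\beta_j\rceil$. If $1/h\le T_j-1$, then $B(h)\ge\beta_j$. Otherwise $v(h)/n_j\ge(1-o(1))\beta_j$. Hence $M_{n_j}\ge(1-o(1))\beta_j$.

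Put $\delta_j=T_{j-1}/T_j$. Spread a total weight of $1/2$ evenly over $\lceil\delta_jn_j\rceil$ observations with bandwidth $1/(T_{j-1}+1)$. Spread the other half evenly over the remaining observations, with bandwidth $1/(T_j+1)$. The squared bias is $\beta_j/4+o(\beta_j)$. The two groups contribute $O(\delta_j^2\beta_j)$ and $\beta_j/4+o(\beta_j)$ to the variance. Thus $R_{n_j}\le(1/2+o(1))\beta_j$. With Theorem~\ref{th:two}, this gives $\limsup M_n/R_n=2$.

\medskip\noindent\emph{Part 3.} Here $|\phi(t)|^2=(1+t^2)^{-a}$, so $B>0$ and $B(h)\sim h^{2a+1}/\{\pi(2a+1)\}$ as $h\to0$. It follows that $M_\tau\sim c\tau^{-r}$ for some $c>0$, and that any $h\sim(\sigma^4/\tau)^{1/(2a+4)}$ attains $M_\tau$ asymptotically. The bandwidth $h_n$ has this form with $\tau_n=(2-\gamma_n)/\gamma_n\sim4n/(1+r)$. Since $(h_n)$ decreases, \eqref{eq:up} is an equality. Thus $e_n=\MISE[F_n]$ satisfies
\[
e_n=(1-\gamma_n)^2e_{n-1}+\{c'+o(1)\}n^{-1-r},\qquad c'=c\,(1+r)\Big(\frac{1+r}4\Big)^r .
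\]
The product $P_n=\prod_{k=2}^n(1-\gamma_k)^2$ is asymptotic to $c''n^{-1-r}$ for some $c''>0$. The increments of $e_n/P_n$ therefore tend to $c'/c''$, whence $e_n\sim c'n^{-r}$. This is \eqref{eq:gamma}. The stated value of $a$ gives $1+r=4/e$.\qed

\subsection{Proof of Theorem~\ref{th:normal}}

In parts 1--3 we index $b$, $B$ and $v$ by $s=h^2$, and primes denote derivatives in $s$. Put
\[
A(s,s_0)=\langle b_s,b_{s_0}\rangle,\qquad u=\sqrt v,\qquad\nu(s)=-\frac{v'(s)}{B'(s)} .
\]
Thus $\nu(s)$ is the real sample size at which $s$ is a stationary point of Nadaraya's MISE. The next lemma is the usual criterion for the point of least norm in a convex hull.

\begin{lemma}\label{lem:cert}
Suppose that $\Psi(s)=A(s,s_0)+u(s_0)u(s)/n$ attains its minimum over $(0,\infty)$ at $s_0$. Then $n\in\mathcal E$. If $s_0$ is the only minimizer, then $\MISE[F_n]=M_n$ only when $w_k=1/n$ and $h_k^2=s_0$ for all $k$.
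\end{lemma}

\begin{proof}
Let $p_s=(b_s,u(s)/\sqrt n)\in L^2\times\mathbb R$, so that $\Psi(s)=\langle p_s,p_{s_0}\rangle$. Put $s_k=h_k^2$ and $p=\sum_kw_kp_{s_k}$. Since $\sum_kw_k^2v(s_k)\ge\{\sum_kw_ku(s_k)\}^2/n$, formula \eqref{eq:mise} gives $\MISE[F_n]\ge\|p\|^2$. By hypothesis, $\langle p,p_{s_0}\rangle\ge\|p_{s_0}\|^2$. Hence
\[
\MISE[F_n]\ge\|p_{s_0}\|^2=B(s_0)+v(s_0)/n\ge M_n .
\]
If the minimizer is unique, equality forces $s_k=s_0$ whenever $w_k>0$. The MISE is then $B(s_0)+v(s_0)\sum_kw_k^2$, so equality also forces $w_k=1/n$ for all $k$.
\end{proof}

From \eqref{eq:bias} and \eqref{eq:var},
\begin{align}
B'(s)&=\frac1\pi\int_0^\infty\big(e^{-st^2/2}-e^{-st^2}\big)|\phi(t)|^2dt,\label{eq:Bp}\\
v(s)&=\frac{\sigma^4}{4\sqrt\pi}s^{-3/2}+\frac{\sigma^2}{\sqrt\pi}s^{-1/2}+\frac1\pi\int_0^\infty e^{-st^2}\frac{1-|\phi(t)|^2}{t^2}dt.\label{eq:vs}
\end{align}
Below, $c$ and $C$ are positive constants that may depend on $F$ and $\sigma$. We have $0<B'(s)\le Cs^{-1/2}$ and $v'<0$. The last term of \eqref{eq:vs} is bounded, and its first two derivatives are $O(s^{-1/2})$ and $O(s^{-3/2})$. Consequently,
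\begin{equation}\label{eq:u}
u(s)\asymp s^{-3/4}\ \text{ and }\ -u'(s)\asymp s^{-7/4}\ \text{ on }(0,1],\qquad
\lim_{s\to0}\frac{su''(s)}{u'(s)}=-\frac74 .
\end{equation}

\medskip\noindent\emph{Part 1, step 1: bandwidths to which Lemma~\ref{lem:cert} applies.} We have
\[
\partial_sA(s,s_0)=\frac1{2\pi}\int_0^\infty e^{-st^2/2}\big(1-e^{-s_0t^2/2}\big)|\phi(t)|^2dt .
\]
Since $(1-e^{-sx})/s$ decreases in $s$, this derivative is at least $s_0B'(s)/(2s)$ when $s\ge s_0$, and at most $s_0B'(s)/(2s)$ when $s\le s_0$. Integrating from $s_0$ to $s$, we get in both cases
\begin{equation}\label{eq:Gamma}
A(s,s_0)-B(s_0)\ge s_0\{\Gamma(s)-\Gamma(s_0)\},\qquad\text{where }\ \Gamma(s)=\int_1^s\frac{B'(y)}{2y}\,dy .
\end{equation}
The function $\Gamma$ is strictly increasing, and $\Gamma(s)\ge-Cs^{-1/2}$. By \eqref{eq:u}, for each $\eta>0$ the function $\Gamma+\eta u$ tends to $+\infty$ as $s\to0$. Given $s_1>0$, as soon as $\eta u(s_1/2)<\Gamma(s_1)-\Gamma(s_1/2)$, its values on $[s_1,\infty)$ all exceed its value at $s_1/2$. Hence there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, it has a smallest global minimizer $s(\eta)\le1$, and $s(\eta)\to0$ as $\eta\to0$. The first-order condition is
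\begin{equation}\label{eq:E}
\eta=H(s(\eta)),\qquad\text{where }\ H=\frac{\Gamma'}{-u'}\ \text{ satisfies }\ 0<H(s)\le Cs^{1/4}\text{ on }(0,1].
\end{equation}
Define
\[
N(\eta)=\frac{u(s(\eta))}{\eta\,s(\eta)} .
\]
Suppose that $N(\eta)$ is an integer $n$, and put $s_0=s(\eta)$. By \eqref{eq:Gamma} and the minimality of $s_0$,
\[
A(s,s_0)-B(s_0)\ge-s_0\eta\{u(s)-u(s_0)\}=-\frac{u(s_0)}n\{u(s)-u(s_0)\}\qquad(s>0).
\]
This is the hypothesis of Lemma~\ref{lem:cert}. Thus \emph{every integer in the range of $N$ belongs to $\mathcal E$}.

If $\eta<\eta'$, adding the two minimality inequalities gives $u(s(\eta'))\le u(s(\eta))$. So $s(\eta)$ is nondecreasing, and it is strictly increasing by \eqref{eq:E}. It follows that $\eta N(\eta)$ is decreasing. Also, \eqref{eq:E} gives $s(\eta)\ge c\eta^4$. Therefore
\begin{equation}\label{eq:N}
\frac{N(\eta)}{N(\eta')}\ge\frac{\eta'}\eta\quad(\eta<\eta'),\qquad\qquad
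c\,s(\eta)^{-7/4}\le N(\eta)\le C_1\eta^{-8}
\end{equation}
for some constant $C_1$. It remains to control the jumps of $N$.

\medskip\noindent\emph{Step 2: the critical points of $H$.} Since $H^2=B'^2v/(s^2v'^2)$, the zeros of $H'$ are those of
\[
\Theta=2sB''vv'+sB'v'^2-2B'vv'-2sB'vv'' .
\]
By \eqref{eq:Bp} and \eqref{eq:vs}, $\Theta$ extends holomorphically to the sector $|\arg s|<\pi/3$. There $\operatorname{Re}s\ge|s|/2$, so $|\Theta(s)|\le C(|s|^m+|s|^{-m})$ for some positive integer $m$. Thus $\Theta(s)\,s^m(1+s)^{-2m}$ is bounded and holomorphic in the sector. It is not identically zero, because $H$ is not constant by \eqref{eq:E}.

Let $z_1>z_2>\cdots$ be the zeros of $H'$ below $z_0=s(\eta_0)$. If there are finitely many, append $0$ to the list. The map $s\mapsto s^{3/2}$ sends the sector onto the right half-plane. The zeros $\zeta$ of a nonzero bounded holomorphic function on that half-plane satisfy Blaschke's condition $\sum\operatorname{Re}\zeta/(1+|\zeta|^2)<\infty$. Hence
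\begin{equation}\label{eq:blaschke}
\sum_kz_k^{3/2}<\infty .
\end{equation}

\noindent\emph{Step 3: counting integers.} The sets $J_k=\{\eta:z_{k+1}<s(\eta)<z_k\}$ are disjoint intervals, possibly empty. They cover $(0,\eta_0]$ up to a countable set, since $s(\cdot)$ is injective. On $(z_{k+1},z_k)$ the function $H$ is continuous and strictly monotone. By \eqref{eq:E}, $s(\cdot)$ and $N$ are therefore continuous on each $J_k$.

For large $x$, put $\eta_x=(C_1/x)^{1/8}$. By \eqref{eq:N}, the sets $N(J_k\cap[\eta_x,\eta_0])$ are disjoint intervals contained in $(0,x]$. Their total measure for $dy/y$ is at least $\log(\eta_0/\eta_x)$, and the $k$th one lies to the right of $cz_k^{-7/4}$. For any bounded interval $J$ with left endpoint $y_0>0$, we have $\sum_{n\in J}1/n\ge\int_Jdy/y-1/y_0$. Using \eqref{eq:blaschke}, we conclude that
\[
\sum_{n\in\mathcal E,\ n\le x}\frac1n\ge\log\frac{\eta_0}{\eta_x}-C\sum_kz_k^{7/4}=\frac18\log x-O(1).
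\]

\medskip\noindent\emph{Part 2.} By \eqref{eq:u}, as $s\to0$,
\[
\frac{sH'(s)}{H(s)}=\frac{sB''(s)}{B'(s)}-1-\frac{su''(s)}{u'(s)}=\frac{sB''(s)}{B'(s)}+\frac34+o(1).
\]
If $\int t^2|\phi|^2<\infty$, dominated convergence shows that $B'(s)/s$ and $B''(s)$ have the same positive limit, so $sB''/B'\to1$. If $|\phi|$ is nonincreasing, the substitution $t=z/\sqrt s$ in \eqref{eq:Bp} shows that $\sqrt s\,B'(s)$ is nondecreasing, so $sB''/B'\ge-1/2$. In both cases $H'>0$ near $0$. By \eqref{eq:E}, $N$ is then continuous on some interval $(0,\eta_1)$. Since $N(\eta)\to\infty$ as $\eta\to0$, its range contains all large integers.

\medskip\noindent\emph{Part 3.} By scaling, assume $\mathrm{Var}(X_1)=1$, so that $\varrho=2\sigma^2$. We use the identity $\int_0^\infty(1-e^{-xt^2})t^{-2}dt=\sqrt{\pi x}$ and drop a factor $\pi^{-1/2}$ common to $A$, $B$ and $v$. With $\alpha=1+s/2$ and $\beta=1+(s+s_0)/2$,
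\[
A(s,s_0)=\sqrt{1+s_0/2}-1+\sqrt\alpha-\sqrt\beta,\qquad
v(s)=\sqrt{1+s}-\sqrt s+\frac{\sigma^2}{s^{1/2}}+\frac{\sigma^4}{4s^{3/2}} .
\]
In particular,
\[
\nu(2)=1+\frac{\sigma^2/2+3\sigma^4/16}{1-\sqrt{2/3}},
\]
which is the right-hand side of \eqref{eq:thresh}. The function $\nu$ is continuous and tends to infinity at $0$. So each $n$ satisfying \eqref{eq:thresh} equals $\nu(s_0)$ for some $s_0\le2$, and then $\Psi'(s_0)=0$. We show that $s_0$ is the only minimizer of $\Psi$.

Put $y=(\sqrt{1+s}-\sqrt s)^{1/2}\in(0,1)$. Then
\[
v=y^2+\frac{2\sigma^2y^2}{1-y^4}+\frac{2\sigma^4y^6}{(1-y^4)^3}=\sum_{k\ge0}c_k\big(y^{2k+1}\big)^2,\qquad c_k\ge0 .
\]
Thus $u$ is a weighted $\ell^2$ norm of nonnegative convex functions of $y$, and so it is convex in $y$. Bounding it below by its tangent at $y(s_0)$ gives
\[
\Psi(s)-\Psi(s_0)\ge\Psi_0(s)-\Psi_0(s_0),\qquad\Psi_0(s)=A(s,s_0)+\kappa\,y(s),
\]
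where the constant $\kappa$ is such that $\Psi_0'(s_0)=0$. Since $-y'=y/\{4\sqrt{s(1+s)}\}$, we have
\[
\Psi_0'=(-y')(Q-\kappa),\qquad Q(s)=\frac{\sqrt{s(1+s)}}{y}\big(\alpha^{-1/2}-\beta^{-1/2}\big),\qquad\kappa=Q(s_0).
\]
Differentiation gives
\[
(1+s)\frac{Q'}Q=\frac{1+s}{2s}+\frac12+\frac14\sqrt{\frac{1+s}s}-\frac{1+s}4\Big(\frac1\alpha+\frac1{\sqrt{\alpha\beta}}+\frac1\beta\Big).
\]
Both $(1+s)/\alpha$ and $(1+s)/\beta$ increase with $s$, so the right-hand side decreases strictly, from $+\infty$ to $-1/4$. Hence $Q$ first increases strictly and then decreases strictly. Moreover, because $s_0\le2$,
\[
\Psi_0(\infty)-\Psi_0(s_0)=\Big(\sqrt{1+s_0}-\sqrt{1+s_0/2}\Big)\Big(1-\sqrt{\frac{s_0}{1+s_0/2}}\Big)\ge0 .
\]
It follows that $s_0$ lies strictly to the left of the maximum of $Q$, since otherwise $\Psi_0$ would decrease strictly on $[s_0,\infty)$. So $\Psi_0$ decreases strictly on $(0,s_0]$, then increases strictly, and finally decreases strictly to a limit that is at least $\Psi_0(s_0)$. Therefore $s_0$ is the only minimizer of $\Psi_0$, and also of $\Psi$, and Lemma~\ref{lem:cert} applies.

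If $\varrho\le0.65$, then $\varrho/4+3\varrho^2/64<0.183<1-\sqrt{2/3}$. So \eqref{eq:thresh} holds for all $n\ge2$, while $1\in\mathcal E$ trivially.

\medskip\noindent\emph{Part 4.} We first check that
\begin{equation}\label{eq:num}
(1-e^{-z})^2+\tfrac34z^{-3/2}\ge1\qquad(z>0),
\end{equation}
or equivalently that $g(z)=z^{3/2}e^{-z}(2-e^{-z})\le3/4$. The derivative $(\log g)'=3/(2z)-1+1/(2e^z-1)$ is decreasing. It lies in $(0,0.126)$ at $z=1.5$ and is negative at $z=1.7$. As $g(1.5)<0.729$, we get $\max g<0.729\,e^{0.0252}<3/4$.

We index by $h$ again. By \eqref{eq:vs}, $v(h)\ge c_0h^{-3}$ with $c_0=\sigma^4/(4\sqrt\pi)$, and $v(h)\sim c_0h^{-3}$ as $h\to0$. Take the density \eqref{eq:lac} with $a_j=2^{-j}$, and let
\[
n_j=\Big\lfloor\frac{4c_0T_j^3}{3\cdot2^{3/2}\beta_j}\Big\rfloor .
\]
Write $h=\sqrt{2z}/T_j$. Then $v(h)/n_j\ge\frac34\beta_jz^{-3/2}$, with asymptotic equality for fixed $z$. By the concavity of $1-e^{-z}$,
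\[
B(h)\ge\beta_j\big(1-e^{-z(1-1/T_j)^2}\big)^2\ge(1-1/T_j)^4\,\beta_j\,(1-e^{-z})^2 .
\]
Thus \eqref{eq:num} gives $M_{n_j}\ge(1-o(1))\beta_j$.

Fix $\theta\in(0,1)$. Spread a total weight of $1-\theta$ evenly over $\lceil2^{-j}n_j\rceil$ observations with bandwidth $h'=2^j/T_j$. Spread the weight $\theta$ evenly over the others, with the bandwidth corresponding to $z=3/4$. The first group contributes $O(4^{-j}\beta_j)$ to the variance. The frequencies below $T_j-1$ contribute at most
\[
\frac{h'^4}{4\pi}\int_0^{T_j-1}t^2|\phi(t)|^2dt=O\big(16^jT_{j-1}^2T_j^{-4}\big)=O(4^{-j}\beta_j)
\]
to the squared bias, and those above $T_j+1$ contribute $o(\beta_j)$. On $[T_j-1,T_j+1]$, the function $\sum_kw_k\phi_K(h_kt)$ converges uniformly to $\theta e^{-3/4}$. Hence
\[
\limsup_{j\to\infty}\frac{R_{n_j}}{\beta_j}\le\big(1-\theta e^{-3/4}\big)^2+\frac2{\sqrt3}\,\theta^2 .
\]
At $\theta=e^{-3/4}/(e^{-3/2}+2/\sqrt3)\in(0,1)$, the right-hand side equals $\big(1+\frac{\sqrt3}2e^{-3/2}\big)^{-1}$.\qed

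\end{document}
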